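\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large Random stable roommates without short odd cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $p(G)$ be the probability that a stable matching exists when the
  $n$ vertices of a graph $G$ rank their neighbors independently and
  uniformly at random. We prove that $p(G)\to1$ if $G$ has no odd cycle
  shorter than $C\sqrt n\,\ln^{5/2}n$, and we construct graphs with no
  odd cycle shorter than $c\sqrt n/\ln^{3/2}n$ for which $p(G)\to0$.
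  Here $c$ and $C$ are positive absolute constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Whether a matching market has a stable outcome depends on who can be
matched with whom \cite{gale:shapley,gusfield:irving}. Let the
participants be the vertices of a simple graph $G$. An \emph{instance}
on $G$ gives each participant a strict ranking of his neighbors, all of
whom he prefers to being alone. An edge \emph{blocks} a matching if both
of its ends prefer it to their situation in that matching. A matching
without blocking edges is \emph{stable}; it need not cover everybody.
An instance with a stable matching is \emph{solvable}. Complete graphs
give the stable roommates problem, and bipartite graphs give the stable
marriage problem.

The following two instances on the pentagon differ in a single list
(first choices on the left):
\begin{equation}
  \label{eq:examples}
  \text{(A)}\quad
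  \begin{array}{rrr}
    1: & \mathbf{2} & 5\\
    2: & \mathbf{1} & 3\\
    3: & 2 & \mathbf{4}\\
    4: & \mathbf{3} & 5\\
    5: & 4 & 1
  \end{array}
  \qquad\qquad
  \text{(B)}\quad
  \begin{array}{rrr}
    1: & 5 & 2\\
    2: & 1 & 3\\
    3: & 2 & 4\\
    4: & 3 & 5\\
    5: & 4 & 1
  \end{array}
\end{equation}
The pairs in boldface solve (A). In (B), every matching leaves somebody
alone, and he is the first choice of one of his neighbors. So (B) is
unsolvable. In fact, the bipartite graphs are the only graphs on which
all instances are solvable \cite{abeledo:isaak}.

In a \emph{random instance} the lists are independent and uniformly
distributed. We write $p(G)$ for the probability that it is solvable.
For large even $n$, the value $p(K_n)$ is at least of order $n^{-1/2}$
\cite{pittel:93} and at most $n^{-1/17}$ \cite{chin:michelen}. Mertens
\cite{mertens:small} computed $p(K_n)$ exactly for $n\le12$. He closed
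with the suggestion, based on his simulations on grids and random graphs
\cite{mertens:matchings}, that the limiting behavior on other graphs is
governed by the number of short cycles.

How short does a cycle have to be in order to matter? If we forbid all
short cycles, even and odd, the answer is logarithmic in $n$ for an
elementary reason (Section~\ref{sec:permutations}). But only odd cycles
obstruct solvability, so the natural parameter is the \emph{odd girth},
the length of a shortest odd cycle. Let $g^*(n)$ be the largest odd
girth of a graph with $n$ vertices and $p(G)\le1/2$. An odd cycle has
$p(C_g)=1-2^{1-g}$ \cite{mertens:matchings,peng}, and disjoint copies of
it give $g^*(n)\ge(1-o(1))\log_2n$. We know of no better lower bound in
the literature, and of no nontrivial upper bound.

In this paper we show that, for large $n$,
\begin{equation}
  \label{eq:main}
  c\,\frac{\sqrt n}{\ln^{3/2}n}\;\le\;g^*(n)\;\le\;C\sqrt n\,\ln^{5/2}n\,.
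\end{equation}
The right inequality comes from a lower bound on $p(G)$ that involves
only $n$ and the odd girth (Theorem~\ref{thm:bound}). The left one comes
from an explicit graph that has $p(G)\le n^{-1/2+o(1)}$ although it
becomes bipartite when one vertex is deleted (Theorem~\ref{thm:ring}).
The same arguments determine, up to logarithmic factors, how far the
dependence of a participant's best stable partner can reach in random
instances on bipartite graphs (Corollary~\ref{cor:local}).

\section{Stable Permutations and Alternating Paths}
\label{sec:permutations}

Consider a permutation $\pi$ of the vertices such that $\pi(u)$ is
always $u$ or a neighbor of $u$, where $\pi(u)=u$ stands for being
alone. It is called \emph{stable} if
\begin{subequations}
\begin{gather}
  \text{no $u$ prefers $\pi(u)$ to $\pi^{-1}(u)$,}
  \label{eq:perm-1}\\
  \text{there is no edge $uw$ such that $u$ prefers $w$ to $\pi(u)$
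  and $w$ prefers $u$ to $\pi(w)$.}
  \label{eq:perm-2}
\end{gather}
\end{subequations}
We take two facts from the literature.
\begin{enumerate}
\item Every instance has a stable permutation \cite{tan}. (The case of
  complete graphs implies the general case. Append the non-neighbors to
  each list. By \eqref{eq:perm-1}, a cycle that uses a non-edge uses
  only non-edges, and its members can be turned into fixed points.)
\item On a bipartite graph, with sides called men and women, the
  \emph{proposal algorithm} ends with a stable matching
  \cite{gale:shapley}. In each step, a free man, selected by a fixed
  rule, proposes to the best neighbor he has not yet tried. She keeps
  the best of her suitors so far and rejects the others. The algorithm
  ends when every man is engaged or has exhausted his list.
\end{enumerate}

These facts settle the question for ordinary girth. We will see in
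Proposition~\ref{prop:odd} that a stable permutation of an unsolvable
instance has an odd cycle of length at least $3$. If all cycles of $G$
are longer than $2h$, this gives a path with $h$ edges whose inner
vertices all prefer their predecessor to their successor. A path with
$h$ edges in such a graph is determined by its ends, so
$1-p(G)\le n^22^{1-h}$. When short even cycles are allowed, there can be
far too many paths for this argument. We will compare nested subgraphs
instead.

An instance on a graph induces an instance on each subgraph. The next
lemma is the classical alternating path argument
\cite{gale:sotomayor,gusfield:irving}.

\begin{lemma}
  \label{lem:path}
  Let $M$ and $M'$ be stable matchings of subgraphs $H$ and $H'$ of the
  same instance, and let $v$ be covered by $M$ but not by $M'$. Then
  there is a path $v=v_0,v_1,\ldots,v_k$, $k\ge1$, whose edges lie
  alternately in $M$ and $M'$, such that every inner vertex $v_i$
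  prefers $v_{i+1}$ to $v_{i-1}$, and the last edge is the one and only
  edge of the path outside $H\cap H'$.
\end{lemma}
\begin{proof}
  The component of $v$ in the symmetric difference of $M$ and $M'$ is a
  path $v_0,v_1,\ldots$ Let $N\in\{M,M'\}$ be the matching that does not
  contain $v_{i-1}v_i$, and suppose that $v_{i-1}$ prefers $v_i$ to his
  situation in $N$. This is true for $i=1$. If $v_{i-1}v_i$ lies in
  $H\cap H'$, it does not block $N$. So $v_i$ has a partner $v_{i+1}$ in
  $N$ whom he prefers to $v_{i-1}$, and we can go on. As the path is
  finite, we must reach an edge outside $H\cap H'$.
\end{proof}

The case $H=H'$ shows that all stable matchings of an instance cover the
same vertices. Given a root $v$ and a solvable instance on $H$, we put
$\chi(H)=1$ if the stable matchings cover $v$, and $\chi(H)=0$
otherwise.

A graph $H$ is \emph{layered} if its vertices are divided into layers
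$L_0=\{v\},L_1,L_2,\ldots$, possibly empty, and every edge joins
consecutive layers. The vertices in even layers are the men, and those
in odd layers are the women. Let $E_i$ be the set of edges between $L_i$
and $L_{i+1}$, and let $H_r$ be the subgraph induced by
$L_0\cup\dots\cup L_r$.

\begin{lemma}
  \label{lem:compare}
  Let $H$ be layered.
  \begin{enumerate}
  \item[(a)] Consider a solvable instance on a graph $K\supseteq H_r$ in
    which no edge outside $H_r$ meets $L_0\cup\dots\cup L_{r-1}$. Then
    $\chi(H_r)\le\chi(K)$ if $r$ is even, and $\chi(H_r)\ge\chi(K)$ if
    $r$ is odd.
  \item[(b)] In an instance on $H$, let the edge $e$ be last on the list
    of one of its ends $u\ne v$. Then $\chi(H)\le\chi(H-e)$ if $u$ is a
    man, and $\chi(H)\ge\chi(H-e)$ if $u$ is a woman.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In either part, suppose that the two values of $\chi$ differ, and take
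  the path of Lemma~\ref{lem:path}. Its last edge belongs to the
  matching of the larger graph. Hence the larger graph has $\chi=1$ if
  and only if $k$ is odd.

  In (a), $v_{k-1}$ must lie in $L_r$, so $k$ is odd exactly if $r$ is
  even. In (b), the last edge is $e$. The vertex $v_{k-1}$ is either $v$
  or prefers $e$ to another edge, so $u=v_k$. Thus $k$ is odd exactly if
  $u$ is a woman.
\end{proof}

In particular,
\begin{equation}
  \label{eq:sandwich}
  \chi(H_0)\le\chi(H_2)\le\chi(H_4)\le\dots\le\chi(H_3)\le\chi(H_1)\,.
\end{equation}
An odd cycle of a stable permutation keeps the two halves of this chain
apart, in the following sense. Let $G$ have odd girth $g=2h+1$. For a
vertex $v$, let $G^{v,j}$ be obtained by deleting the edges from $v$ to
all but his first $j$ choices. Let $H^{v,j}$ be its subgraph induced by
the vertices at distance less than $h$ from $v$, with distances always
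measured in $G$. An edge whose ends both have distance $i$ from $v$ lies
on a closed walk of length $2i+1$, which forces $i\ge h$. So $H^{v,j}$
is layered by distance.

\begin{proposition}
  \label{prop:odd}
  A stable permutation $\pi$ of an unsolvable instance on $G$ has an odd
  cycle of length at least $3$. For every vertex $v$ on such a cycle
  there is a $j$ such that, for all $r<h$, we have $\chi(H^{v,j}_r)=1$
  if $r$ is odd and $\chi(H^{v,j}_r)=0$ if $r$ is even.
\end{proposition}
\begin{proof}
  Let $X$ consist of one vertex from each odd cycle of $\pi$ of length
  at least $3$. Leave the fixed points alone and pair off all other
  vertices outside $X$ along the cycles of $\pi$. By \eqref{eq:perm-1},
  every $u\notin X$ is then at least as well off as with $\pi(u)$. By
  \eqref{eq:perm-2}, the matching is stable in $G-X$. In particular, $X$
  is not empty.

  Now let $v$ lie on such a cycle $C$, and let $j$ be the rank of
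  $\pi^{-1}(v)$ on his list. The parity of the distance from $v$ cannot
  alternate around an odd cycle. So every odd cycle has two consecutive
  vertices at equal (possibly infinite) distance from $v$, and this
  distance is at least $h$. From each odd cycle other than $C$ we put
  one of these two vertices into $X$.

  For $C$ we make two different choices. Deleting the appropriate one of
  its two consecutive distant vertices pairs $v$ with $\pi^{-1}(v)$.
  This gives a stable matching of $G^{v,j}-X$ that covers $v$. If we put
  $v$ itself into $X$ instead, we get a stable matching of
  $G^{v,j}-(X\setminus\{v\})$ that does not cover $v$. Indeed, $v$
  prefers each of his remaining neighbors $w$ to $\pi(v)$, so by
  \eqref{eq:perm-2} the edge $vw$ does not block.

  In both cases the deleted vertices have distance at least $h$ from
  $v$. Lemma~\ref{lem:compare}(a) gives the claim for odd $r$ from the
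  first matching, and for even $r$ from the second.
\end{proof}

\section{A Lower Bound for $p(G)$}
\label{sec:bound}

Let $H$ be a layered graph with at most $n$ vertices, $n\ge2$, and put
$\Lambda=1+\ln n$. For a random instance and $K\subseteq H$ we write
$q(K)=\E\chi(K)$, and for odd $r$
\begin{equation}
  \label{eq:Delta}
  \Delta_r=q(H_r)-q(H_{r+1})
  =\Prob\bigl(\chi(H_r)=1,\ \chi(H_{r+1})=0\bigr)\,.
\end{equation}
By \eqref{eq:sandwich}, $\Delta_r$ does not increase with $r$. We need to
show that it decays.

The plan follows an argument of Aizenman and Wehr for disordered spin
systems \cite{aizenman:wehr}. Any effect of the outermost layer on $v$
must show up in each odd layer on the way, so these effects add up
linearly. Their sum, however, is limited by the fluctuations of a
martingale.

For a set $F$ of edges of a bipartite graph $K$, define
\begin{equation}
  \label{eq:S}
  S_F=\sum_{e\in F}
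  \Bigl(d_e\,\one\{\text{$e$ is last on its woman's list}\}-1\Bigr)\,,
\end{equation}
where $d_e$ is the degree of that woman. Lists and degrees refer to $K$.
Note that $\E S_F=0$.

\begin{lemma}
  \label{lem:flow}
  Let $r$ be odd and $H_r\subseteq K\subseteq H_{r+1}$. For every odd
  $i\le r$,
  \begin{equation}
    \label{eq:flow}
    \sum_{e\in E_r\cap K}\bigl(q(K-e)-q(K)\bigr)
    \le\E\bigl[\chi(K)\,S_{E_i\cap K}\bigr]\,.
  \end{equation}
\end{lemma}
\begin{proof}
  For an edge $e$ of $K$, let
  \begin{align*}
    \alpha_e&=\E[\chi(K)\mid\text{$e$ is last on its man's list}]-q(K)\,,\\
    \beta_e&=\E[\chi(K)\mid\text{$e$ is last on its woman's list}]-q(K)\,.
  \end{align*}
  Write $\alpha(i)$ and $\beta(i)$ for their sums over $E_i\cap K$. The
  right side of \eqref{eq:flow} is $\beta(i)$.

  The last entry of a list is uniformly distributed. Hence the
  $\alpha_e$ sum to zero at every man, and the $\beta_e$ sum to zero at
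  every woman. Under either conditioning, the instance induced on $K-e$
  is still uniform. So Lemma~\ref{lem:compare}(b) gives
  \[
    \alpha_e\le q(K-e)-q(K)\le\beta_e\qquad(e\notin E_0)\,.
  \]
  The left side of \eqref{eq:flow} is therefore at most $\beta(r)$. For
  odd $i$ with $3\le i\le r$ we sum over the men in $L_{i-1}$ and over
  the women in $L_i$ to get
  \[
    \beta(i-2)\ge\alpha(i-2)=-\alpha(i-1)\ge-\beta(i-1)=\beta(i)\,.
  \]
  Thus $\beta(i)\ge\beta(r)$ for every odd $i\le r$.
\end{proof}

The variance of $S_F$ can be of order $n^3$. But the proposal algorithm
learns very little about the last entries of the women's lists. The next
lemma exploits this, in the spirit of the inequality of O'Donnell and
Servedio for decision trees \cite{odonnell:servedio}.

\begin{lemma}
  \label{lem:martingale}
  Run the proposal algorithm on a random instance on a bipartite graph
  $K$ with at most $n$ vertices. Let $W$ be a set of women and $F$ a set
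  of edges incident to $W$. Let $\mathcal B$ be an event determined by
  the lists of the participants outside $W$ and the women's answers
  during the run. If $\Prob(\mathcal B)\le\varepsilon$, where
  $0<\varepsilon\le1$, then for all $0<\lambda\le1$
  \begin{equation}
    \label{eq:martingale}
    \E[\one_{\mathcal B}S_F]\le
    \varepsilon\Bigl(\lambda|W|\Lambda+\frac{1+\ln(1/\varepsilon)}{\lambda}\Bigr)\,.
  \end{equation}
\end{lemma}
\begin{proof}
  Reveal the lists outside $W$, and then the answers one by one. The
  conditional expectation of $S_F$ is a martingale that starts at $0$.
  Let $Z$ be its final value.

  At any time, the lists in $W$ are conditionally independent, and each
  is uniform among the lists consistent with its owner's answers. These
  answers concern only the relative order of her suitors. Consider a
  woman in $W$ with degree $d$ and $k$ suitors so far. Each non-suitor
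  is last on her list with probability $1/d$. With probability $k/d$ her
  worst suitor is last, independently of who he is. Her contribution to
  the martingale is therefore $k\mu-f$, where $f$ counts the suitors who
  came along edges of $F$, and $\mu$ is the conditional probability that
  the worst suitor is one of them. The contribution vanishes for
  $k\le1$.

  Her $k$th proposal, $k\ge2$, is accepted with probability $1/k$,
  independently of the order of the earlier suitors. Suppose that it
  comes along the edge $e$. If she accepts, $\mu$ is unchanged, and the
  martingale changes by $a=\mu-\one\{e\in F\}\in[-1,1]$. If she refuses,
  it must therefore change by $-a/(k-1)$. So the increment has absolute
  value at most $1$ and conditional variance $a^2/(k-1)\le1/(k-1)$.
  Answers of women outside $W$ reveal nothing new.

  In every run these variances add up to at most $|W|\Lambda$. Since
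  $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives
  $\E e^{\lambda Z}\le e^{\lambda^2|W|\Lambda}$. We may assume
  $x=\Prob(\mathcal B)>0$. By Jensen's inequality,
  \[
    \E[\one_{\mathcal B}S_F]=x\,\E[Z\mid\mathcal B]
    \le\frac x\lambda\ln\frac{\E e^{\lambda Z}}{x}
    \le x\Bigl(\lambda|W|\Lambda+\frac{1+\ln(1/x)}{\lambda}\Bigr)\,.
  \]
  The last expression increases with $x\in(0,1]$.
\end{proof}

\begin{proposition}
  \label{prop:decay}
  Let $b=\lceil17\sqrt n\,\Lambda^{3/2}\rceil$. For every layered graph
  with at most $n$ vertices and every integer $J\ge0$,
  \begin{equation}
    \label{eq:decay}
    \Delta_{4Jb+1}\le e^{-J}\,.
  \end{equation}
\end{proposition}
\begin{proof}
  Let $s$ be odd, let $r=s+2b$, and suppose that
  $\Delta_s\le\varepsilon$ with $0<\varepsilon\le1$. Call
  $W=L_{s+2}\cup L_{s+4}\cup\dots\cup L_r$ a \emph{block}. Fix
  $0<\lambda\le1$ and let $\Gamma$ be the right side of
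  \eqref{eq:martingale}. We first show that
  \begin{equation}
    \label{eq:contract}
    \Delta_r\le\frac{3\Lambda\Gamma}{b}\,.
  \end{equation}

  Take any $K$ with $H_r\subseteq K\subseteq H_{r+1}$, and let $F$ be
  the set of its edges in $E_{s+2}\cup E_{s+4}\cup\dots\cup E_r$. The
  value $\chi(H_{s+1})$ depends only on lists outside $W$, so
  $\E[\chi(H_{s+1})S_F]=0$. By Lemma~\ref{lem:compare}(a),
  $\chi(H_{s+1})\le\chi(K)\le\chi(H_s)$. Hence $\chi(K)-\chi(H_{s+1})$
  is the indicator of an event $\mathcal B$ with
  $\Prob(\mathcal B)\le\Delta_s$, and Lemma~\ref{lem:martingale} applies
  to this event. Summing \eqref{eq:flow} over the $b$ layers of the
  block, we obtain
  \begin{equation}
    \label{eq:derivative}
    b\sum_{e\in E_r\cap K}\bigl(q(K-e)-q(K)\bigr)
    \le\E[\chi(K)S_F]=\E[\one_{\mathcal B}S_F]\le\Gamma\,.
  \end{equation}

  Let $K_t$ arise from $H_{r+1}$ by keeping each edge of $E_r$
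  independently with probability $t$, and put $\phi(t)=\E q(K_t)$. Then
  $\phi(0)-\phi(1)=\Delta_r$, and by \eqref{eq:derivative}
  \[
    -t\phi'(t)=\E\sum_{e\in E_r\cap K_t}\bigl(q(K_t-e)-q(K_t)\bigr)
    \le\frac\Gamma b\,.
  \]
  For $\chi(K_t)$ to differ from $\chi(H_r)$, some edge of $E_r$ must be
  kept, and $\chi(H_{r+1})$ must differ from $\chi(H_r)$. These two
  events are independent, and $|E_r|\le n^2/4$. Hence
  $\phi(0)-\phi(n^{-2})\le\Delta_r/4$. Integrating from $n^{-2}$ to $1$
  gives $\Delta_r\le\Delta_r/4+(2\Gamma/b)\ln n$, which implies
  \eqref{eq:contract}.

  We now prove \eqref{eq:decay}. The case $J=0$ is trivial. If
  $J>\sqrt{n\Lambda}$, then $4Jb>n$, one of the layers
  $L_1,\ldots,L_{4Jb}$ is empty, and $\Delta_{4Jb+1}=0$. Otherwise put
  $\lambda=J/\sqrt{n\Lambda}$ and divide the layers
  $L_3,L_5,\ldots,L_{4Jb+1}$ into $2J$ consecutive blocks. At least $J$
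  of them are small, meaning that $|W|\le n/J$. If $\Delta_s\le e^{-i}$
  with $0\le i<J$ at the start of a small block, then
  \eqref{eq:contract} with $\varepsilon=e^{-i}$ gives
  \[
    \Delta_r\le\frac{3\Lambda}{b}\,e^{-i}\cdot2\sqrt{n\Lambda}
    \le\frac6{17}\,e^{-i}\le e^{-i-1}
  \]
  at its end. Across the other blocks $\Delta$ does not increase.
\end{proof}

\begin{theorem}
  \label{thm:bound}
  Every graph $G$ with $n$ vertices and odd girth $g$ satisfies
  \begin{equation}
    \label{eq:bound}
    p(G)\ge1-8n^2\exp\Bigl(-\frac{g}{144\sqrt n\,(1+\ln n)^{3/2}}\Bigr)\,.
  \end{equation}
  In particular, $p(G)\ge1-8/n$ if $g\ge432\sqrt n\,(1+\ln n)^{5/2}$.
\end{theorem}
\begin{proof}
  Let $g=2h+1$. The bound is trivial for $h<3$. Otherwise put
  $J=\lfloor(h-3)/(4b)\rfloor$ and $r=4Jb+1$, so that $r+1<h$. By
  Proposition~\ref{prop:odd}, an unsolvable instance has
  $\chi(H_r^{v,j})\ne\chi(H_{r+1}^{v,j})$ for one of at most $n^2$ pairs
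  $(v,j)$. Fix a pair and condition on the set of the first $j$ choices
  of $v$. Then $H^{v,j}$ is a fixed layered graph that carries a random
  instance. Proposition~\ref{prop:decay} gives $1-p(G)\le n^2e^{-J}$.
  Finally, $J\ge g/(8b)-2$ and $b\le18\sqrt n\,\Lambda^{3/2}$.
\end{proof}

\section{A Graph that is Rarely Solvable}
\label{sec:ring}

Let $g=2h+1\ge3$. The \emph{ring} $R$ consists of groups $A_i$ of men
and groups $B_i$ of women, $i\in\mathbb Z_g$, each of size $m\ge2$. Every
woman in $B_i$ is adjacent to all men in $A_i\cup A_{i+1}$. The ring
$R^+$ is defined in the same way, except that $A_0$ has an additional
man $z'$ and the opposite group $B_h$ has an additional woman $z''$. Our
example $G_{g,m}$ is obtained from $R^+$ by merging $z'$ and $z''$ into
one vertex $z$.

This graph is connected and has $2gm+1$ vertices, and $G_{g,m}-z=R$ is
bipartite. Its odd cycles correspond to the paths from $z'$ to $z''$ in
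$R^+$, so its odd girth is $g$.

The design is based on the advantage of the short side in a random
marriage market, discovered for complete bipartite graphs by Ashlagi,
Kanoria and Leshno \cite{akl}. If $z$ acts as a woman, the men are on
the short side, and $z$ would do better as a man. The converse is true
as well. Our task is to show that the effect of this one participant
reaches all the way around the ring. We put
\begin{equation}
  \label{eq:parameters}
  \ell=\ln m\,,\qquad Q=\lceil40\ell\rceil\,,\qquad
  T=\lceil3Q\ell\rceil\,,\qquad D=6QT=O(\ell^3)\,,
\end{equation}
and begin with an estimate of a kind familiar from
\cite{kmp,pittel:92}.

\begin{lemma}
  \label{lem:rejections}
  Run the proposal algorithm on a random instance on a bipartite graph.
  The probability that a given man is rejected for the $T$th time while
  no woman has yet received more than $Q$ proposals is at most
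  $(1-1/Q)^T\le m^{-3}$.
\end{lemma}
\begin{proof}
  Given the men's lists and all earlier answers, a woman accepts her
  $k$th proposal with probability $1/k$. So the answers can be generated
  by independent coins, one for each woman and each $k$. Suppose that
  our man becomes the $k$th suitor of a woman, where $k\le Q$. Her coins
  $k,\ldots,Q$ have not been examined. With probability
  \[
    \frac1k\prod_{i=k+1}^Q\Bigl(1-\frac1i\Bigr)=\frac1Q
  \]
  they make her accept him and keep him as long as she has at most $Q$
  proposals. Each of his rejections precedes his next proposal, so we
  can apply this bound $T$ times in succession.
\end{proof}

\begin{proposition}
  \label{prop:ring}
  Let $m\ge40gD$. With probability $1-O(1/m)$, a random instance on $R$
  has a stable matching in which every man gets one of his first $T$
  choices. The same is true for $R^+$.
\end{proposition}
\begin{proof}
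  We treat both rings together. Each has equally many men and women, and
  at most $m^2$ of either. We let the men forget whom they have tried
  \cite{wilson}. Then we compare the activity of neighboring groups, as
  in the Ray--Knight approach to self-repelling walks \cite{toth}.

  \emph{The simulation.} Give each woman $w\in B_i$ two Poisson
  processes $\mathcal L_w$ and $\mathcal R_w$ of unit intensity on
  $(0,\infty)^2$, all independent. The first belongs to the group $A_i$
  and the second to $A_{i+1}$. A point $(t,y)$ has \emph{time} $t$ and
  \emph{score} $y$. Each group $A_i$ has a clock $\tau_i$, initially
  $0$.

  When a man $u\in A_i$ has to propose, advance $\tau_i$ to the next
  point of score $y\le1$ in any of the processes belonging to $A_i$. Say
  it is a point of the woman $w$. If $u$ has already proposed to $w$,
  the point is \emph{wasted} and he tries again. Otherwise he proposes
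  to her with score $y$. Women prefer lower scores. Each new point
  selects a uniform neighbor and an independent uniform score. So this
  is the proposal algorithm on a random instance whose lists are
  generated on demand. We stop as soon as
  \begin{enumerate}
  \item[(i)] no man is free, or
  \item[(ii)] some man has been rejected $T$ times, or
  \item[(iii)] the next point would move a clock beyond $9\ell$. In this
    case we set that clock to $9\ell$.
  \end{enumerate}
  Since $T<2m$, nobody exhausts his list. Case (i) produces the desired
  matching, so we have to exclude (ii) and (iii).

  \emph{Likely events.} Let $\mathcal A$ be the event that every process
  has a point in $(0,3\ell]\times(0,1]$ and that every woman has at most
  $Q$ points in $(0,9\ell]\times(0,1]$. A Poisson or binomial variable
  $Y$ satisfies $\E2^Y\le e^{\E Y}$. Hence $\mathcal A$ fails with
  probability at most
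  \[
    2m^2e^{-3\ell}+m^2e^{18\ell}\,2^{-40\ell}=O(1/m)\,.
  \]
  By Lemma~\ref{lem:rejections}, the probability that $\mathcal A$ holds
  and we stop by (ii) is at most $1/m$.

  On $\mathcal A$, each group of men uses at most $4mQ$ points. Given
  the past, each point used is wasted with probability at most $T/(2m)$.
  The waste among the first $4mQ$ points of a group is thus dominated by
  a binomial variable of mean $2QT$. It exceeds $D$ with probability at
  most $e^{2QT}2^{-6QT}\le m^{-2}$. Up to an error $O(1/m)$, we may
  therefore assume that $\mathcal A$ holds and that no group wastes more
  than $D$ points.

  \emph{A random walk.} For $w\in B_i$ and $t>0$, let $y_w(t)$ be the
  lowest score in $\mathcal L_w$ up to time $t$. Let $s_w(t)$ be the
  first time at which $\mathcal R_w$ has a score below $y_w(t)$. As
  $y_w(t)$ is exponential with rate $t$, we have
  $\Prob(s_w(t)>s)=t/(t+s)$. In other words, $s_w(t)/(t+s_w(t))$ is
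  uniform on $[0,1]$. Put
  \[
    j=\lfloor m/2\rfloor-D-1\,,
  \]
  and let $\Phi_i(t)$ be the $j$th smallest of the $m$ numbers $s_w(t)$
  with $w\in B_i\setminus\{z''\}$. For every $t$, the ratio
  $t/\Phi_i(t)$ is distributed as $(1-U)/U$, where $U$ has the beta
  distribution with parameters $j$ and $m+1-j$. For
  $k=\lceil5\ell\rceil\le D$ we get
  \begin{equation}
    \label{eq:moment}
    \E\Bigl(\frac{1-U}{U}\Bigr)^k
    =\prod_{i=0}^{k-1}\frac{m+1-j+i}{j-1-i}
    \le\Bigl(\frac{m/2+3D}{m/2-3D}\Bigr)^k\le e^{13Dk/m}\,,
  \end{equation}
  where we have used $6D/m\le1/20$.

  Define $t_0=9\ell$ and $t_{i+1}=\Phi_i(t_i)$ for $0\le i\le g-2$. The
  functions $\Phi_i$ are independent, so the ratios $t_i/t_{i+1}$ are
  independent copies of $(1-U)/U$. Markov's inequality,
  \eqref{eq:moment} and $13Dg/m\le1/3$ give
  \[
    \Prob(t_i<3\ell)\le\bigl(e^{1/3}/3\bigr)^k\le2^{-k}\le m^{-3}\,.
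  \]
  Such a walk can be started at any group of men. It can also be run in
  the opposite direction, with $\mathcal L$ and $\mathcal R$ exchanged.
  With probability at least $1-2g^2m^{-3}=1-O(1/m)$, all these $2g$
  walks stay at or above $3\ell$. We assume this as well.

  \emph{Around the ring.} Suppose that we stop by (iii). The group whose
  clock shows $9\ell$ has two neighboring groups of women, and at most
  half of its men are engaged in one of the two. The position of $z'$
  and $z''$ plays no role in what follows, so we rotate and reflect the
  labels to make these the groups $A_0$ and $B_0$. Let $f_i$ be the
  number of engaged pairs between $A_i$ and $B_i$. We claim that for
  $0\le i\le g-1$
  \begin{equation}
    \label{eq:induction}
    \tau_i\ge t_i\qquad\text{and}\qquad
    f_i\le\frac m2+\sum_{a=0}^i\bigl(|A_a|-m\bigr)\le\frac m2+1\,.
  \end{equation}
  This holds for $i=0$. Whenever it holds for $i$, we have
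  $\tau_i\ge3\ell$, so every woman in $B_i$ has had a point used. A
  point is wasted only after an earlier proposal to the same woman.
  Hence all women in $B_i$ are engaged.

  Now let $i\le g-2$. At least $m-f_i$ men of $A_{i+1}$ are engaged in
  $B_i$. So $f_{i+1}\le f_i+|A_{i+1}|-m$, as required. Suppose that
  $\tau_{i+1}<t_{i+1}$. Then at least $m-j+1$ women $w\in B_i$ have
  $s_w(t_i)>\tau_{i+1}$. None of them has received a score as low as
  $y_w(t_i)$ from $A_{i+1}$. The point of $\mathcal L_w$ that attains
  $y_w(t_i)$ has score at most $1$ by $\mathcal A$, and it has been used
  because $\tau_i\ge t_i$. Unless it was wasted, $w$ is engaged to a man
  of $A_i$. Thus $f_i\ge m-j+1-D\ge m/2+2$, a contradiction. This proves
  \eqref{eq:induction}.

  Consequently all women in the ring are engaged. But then no man is
  free, and (iii) does not occur.
\end{proof}

To pass from one stable matching to all of them, we truncate lists and
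use the fact that all stable matchings cover the same vertices. Cai and
Thomas \cite{cai:thomas} used this device to study the short side of a
complete market.

\begin{theorem}
  \label{thm:ring}
  If $g\ge3$ is odd and $m\ge40gD$, with $D=O(\ln^3m)$ as in
  \eqref{eq:parameters}, then
  \begin{equation}
    \label{eq:ring}
    p(G_{g,m})=O\Bigl(\frac{\ln^4m}{m}\Bigr)\,.
  \end{equation}
  In particular, for all large $n$ there is a graph $G$ with $n$
  vertices, odd girth at least $c\sqrt n/\ln^{3/2}n$ and
  $p(G)=O(n^{-1/2}\ln^{5/2}n)$ that becomes bipartite when one vertex is
  deleted. Here $c>0$ and the implied constants are absolute.
\end{theorem}
\begin{proof}
  A half turn of the ring exchanges men and women and fixes $z$. So it
  suffices to bound the probability that there is a stable matching $M$
  in which $z$ is alone or matched to a man.

  Let $N$ be the set of men whom $z$ ranks above the $T$th woman on his
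  list. Then $\E|N|=2mT/(2m+1)\le T$. The probability that some man in
  $N$ has $z$ among his first $T$ choices is therefore at most
  $T^2/(2m)$. Assume that there is no such man. The random instance on
  $G_{g,m}$ induces random instances on $R$ and on $R^+$. Assume also
  that these have stable matchings $M_0$ and $M^+$ as in
  Proposition~\ref{prop:ring}. We show that $M$ cannot exist.

  Suppose first that $M$ matches $z$ to a man in $N$. Delete all edges
  at $z$ except those to $N$. In the remaining graph, $M$ is stable and
  covers $z$. The matching $M_0$ is stable there as well, because a man
  who preferred $z$ to his partner in $M_0$ would have $z$ among his
  first $T$ choices. But $M_0$ does not cover $z$, contrary to
  Lemma~\ref{lem:path}.

  Otherwise $z$ prefers each of the first $T$ women on his list to his
  situation in $M$. Since $M$ is stable, none of them prefers $z$ to her
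  own situation. Now pass to $R^+$ and delete the edges from $z'$ to all
  other women. In this graph $M$, with $z''$ in the role of $z$, is
  stable and does not cover $z'$. The matching $M^+$ is stable there and
  covers $z'$, again contrary to Lemma~\ref{lem:path}.

  Hence $p(G_{g,m})\le T^2/m+O(1/m)$, which is \eqref{eq:ring}. For the
  last claim take $m=\lceil\sqrt n\,\ln^{3/2}n\rceil$, and let $g$ be
  the smallest odd integer above $c\sqrt n/\ln^{3/2}n$. If $c$ is small
  and $n$ is large, then $m\ge40gD$ and $2gm+1\le n$. Add isolated
  vertices to reach $n$ vertices.
\end{proof}

Theorems~\ref{thm:bound} and~\ref{thm:ring} together prove
\eqref{eq:main}.

\section{Bipartite Graphs}
\label{sec:bipartite}

On a bipartite graph there is always a stable matching, but we can ask
how much of the graph a participant has to know in order to predict his
outcome. His \emph{best stable partner} is the best partner he has in
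any stable matching, or nobody if he is not covered. For arbitrary
preferences the outcome can depend on participants at distance of order
$n$ \cite{floreen}. For sparse random markets, Aguiar and Hong
\cite{aguiar:hong} prove independence of the boundary with a comparison
like \eqref{eq:sandwich} on the limiting tree. Our bound needs neither
small degrees nor tree-like neighborhoods.

\begin{corollary}
  \label{cor:local}
  Consider a random instance on a bipartite graph $G$. Call a
  participant \emph{$r$-local} if he has the same best stable partner in
  $G$ as in the subgraph induced by the ball of radius $r$ around him.
  \begin{enumerate}
  \item[(a)] If $G$ has at most $n$ vertices and $r\ge2$, then everybody
    is $r$-local with probability at least
    \[
      1-8n^2\exp\Bigl(-\frac{r}{72\sqrt n\,(1+\ln n)^{3/2}}\Bigr)\,.
    \]
  \item[(b)] For all large $n$ there are a bipartite graph with at most
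    $n$ vertices, a participant $z$ and a radius
    $r=\Omega(\sqrt n/\ln^{3/2}n)$ such that $z$ is $r$-local with
    probability only $O(n^{-1/2}\ln^{5/2}n)$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  A matching that gives $v$ one of his first $j$ choices is stable in
  $G$ if and only if it is stable in $G^{v,j}$. So his best stable
  partner is among these choices exactly if $\chi(G^{v,j})=1$. For the
  ball of radius $r$ the criterion is $\chi(H_r^{v,j})=1$, where
  $H^{v,j}$ is now defined with $h=\infty$.

  For (a), put $J=\lfloor(r-2)/(4b)\rfloor\ge r/(4b)-2$. By
  Lemma~\ref{lem:compare}(a), both indicators lie between
  $\chi(H^{v,j}_{4Jb+2})$ and $\chi(H^{v,j}_{4Jb+1})$. Apply
  Proposition~\ref{prop:decay} to each pair $(v,j)$ as in the proof of
  Theorem~\ref{thm:bound}.

  For (b), choose $g=2h+1$ and $m$ as at the end of the proof of
  Theorem~\ref{thm:ring}. Take the ball of radius $h-1$ around $z$ in
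  $G_{g,m}$, which is bipartite, and put $r=h-2$. Every odd cycle of
  $G_{g,m}$ passes through $z$. By Proposition~\ref{prop:odd}, $z$ fails
  to be $r$-local in this ball whenever the instance on $G_{g,m}$ is
  unsolvable.
\end{proof}

\section{Conclusions and Outlook}

For uniformly random preferences, the absence of short odd cycles does
make a stable matching likely on every graph, provided that ``short''
means $n^{1/2+o(1)}$. No smaller exponent will do. Since girth of order
$\ln n$ already suffices, it is the short even cycles that allow such
long odd cycles to matter.

The two sides of \eqref{eq:main} differ by a factor of order $\ln^4n$,
and we have not determined the correct power of the logarithm. Another
open question is how small $p(G)$ can be when the odd girth $g$ is well
below $\sqrt n$. By Theorem~\ref{thm:ring}, $O(g^2\ln^3g)$ vertices
suffice for $p(G)\le1/2$. Disjoint copies then make $p(G)$ exponentially
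small in $n/(g^2\ln^3g)$. We do not know whether the order $n/g^2$ in
the exponent is optimal up to logarithmic factors.

\end{document}
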